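# TRUE AND SYMMETRIZED SPECTRA OF FREIDLIN–WENTZELL CHAINS: A SHORT PROOF OF THE DEUSCHEL–MAZZA THEOREM

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of a theorem of Deuschel and Mazza: for a finite irreducible Markov chain with rates of Freidlin–Wentzell type, symmetrization changes neither the minimal costs of the $W$-graphs nor the exponential orders of the real parts of the eigenvalues. The proof is a single comparison of two characteristic polynomials at fixed temperature. It also yields Wentzell's formula for these orders.

## 1. Introduction.

The Dirichlet form approach to simulated annealing controls a chain with generator $L_\beta$ through the symmetrized generator $\tilde L_\beta=(L_\beta+L_\beta^*)/2$, the adjoint being taken with respect to the invariant distribution. One therefore wants to know whether symmetrization affects the time scales of the chain. Consider irreducible generators on a set $\Omega$ of $N\ge 2$ points, with rates

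$$q_\beta(x,y)=e^{-\beta V(x\to y)}\Lambda_{x,y}(\beta),\qquad x\neq y,\ \beta>0,\tag{1.1}$$

where $0\le V(x\to y)\le\infty$ and $\log\Lambda_{x,y}$ is bounded. Let $\lambda_i(\beta)$ be the eigenvalues of $L_\beta$, ordered by decreasing real part, and let $V^i$ be the least cost of a directed spanning forest with $i$ roots. A tilde marks the same quantities for $\tilde L_\beta$. The main result of Deuschel and Mazza (1994), their Theorem 3.2.11, states that

$$\tilde V^i=V^i\quad(1\le i\le N),\qquad \Re(-\lambda_i(\beta))\asymp-\tilde\lambda_i(\beta)\quad(2\le i\le N),\tag{1.2}$$

where $a\asymp b$ means that $\beta^{-1}\log(a/b)\to0$ as $\beta\to\infty$. The case $i=2$ compares the true and the symmetrized spectral gap.

Their proof, the only one of the full statement known to us, is an induction on $N$. It collapses the roots of an optimal forest to a point, shows that collapsing commutes with symmetrization, and follows optimal forests through the collapse by graph surgery. The case $i=1$ and the passage to eigenvalues then rest on the formula of Wentzell (1972),

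$$\Re(-\lambda_i(\beta))\asymp e^{-\beta(V^{i-1}-V^i)}.\tag{1.3}$$

We prove (1.2) and (1.3) together in Theorem 3.2.1, with bounded ratios in place of $\asymp$. For a fixed irreducible generator $L$, let $F_i$ and $\tilde F_i$ be the coefficients of $t^i$ in $\det(t-L)$ and $\det(t-\tilde L)$. Everything follows from

$$\tilde F_i\ \le\ e_{N-i}(-\Re\lambda_1,\dots,-\Re\lambda_N)\ \le\ F_i\ \le\ 2^{N-i}\tilde F_i,\tag{1.4}$$

where $e_k$ is the $k$th elementary symmetric polynomial. The first inequality is Hadamard's, and the second comes from pairing conjugate eigenvalues. The third holds because $F_i$ is a sum of products of rates, and symmetrization at worst halves a rate. No induction, collapsed chain or graph surgery is needed, and Wentzell's formula is a consequence rather than an input.

The ingredients are classical. The forest expansion of $F_i$ is the matrix tree theorem [Bott and Mayberry (1954) and Chaiken (1982)]; we include its short proof. The first inequality of (1.4) goes back to Schur (1923) and Fan (1950), and $\tilde F_i\le F_i$ is a form of the determinant inequality of Ostrowski and Taussky (1951). The closest argument that we know is in Bandekar et al. (2024), Theorem 3.6, where that inequality and the matrix tree theorem give a lower bound for the number of arborescences of an Eulerian digraph. Reading eigenvalues off the forest expansion is also a known idea: Gan and Cameron (2016) use it to prove a sharp form of (1.3) when the optimal forests are unique. Our contribution is to observe that these inequalities close up into the loop (1.4), and that this proves the whole theorem.

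Section 2 treats a fixed chain and establishes (1.4). Section 3 applies the result to the rates (1.1).

## 2. Spectral estimates for a fixed chain.

### 2.1. Preliminaries.

Let $L=\{q(x,y),\ x,y\in\Omega\}$ be an irreducible generator: its off-diagonal entries are nonnegative and its rows sum to zero. Let $\pi>0$ be its invariant distribution. The adjoint $L^*$ in the complex space $L^2(\pi)$ has entries $\pi(y)q(y,x)/\pi(x)$, and its rows sum to zero because $\pi L=0$. Hence $\tilde L=(L+L^*)/2$ is again an irreducible generator, with rates

$$\tilde q(x,y)=\frac12\Big(q(x,y)+\frac{\pi(y)}{\pi(x)}\,q(y,x)\Big)\ \ge\ \frac12\,q(x,y),\qquad x\ne y.\tag{2.1.1}$$

The operator $-\tilde L$ is self-adjoint, and it is positive semidefinite since

$$\langle-\tilde Lf,f\rangle_\pi=\frac12\sum_{x\neq y}\pi(x)\tilde q(x,y)\,|f(y)-f(x)|^2.$$

List the eigenvalues $\lambda_i$ of $L$ and $\tilde\lambda_i$ of $\tilde L$, with algebraic multiplicities, by decreasing real part. Put $r_i=\Re(-\lambda_i)$ and $s_i=-\tilde\lambda_i$, so that

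$$r_1\le\dots\le r_N,\qquad 0\le s_1\le\dots\le s_N.$$

We use three facts of linear algebra; see Horn and Johnson (2013).

1. The sum of the $k\times k$ principal minors of an $N\times N$ matrix $A$ is the coefficient of $t^{N-k}$ in $\det(t+A)$, that is, $e_k$ of the eigenvalues of $A$. Here $e_0=1$.
2. (Schur) An operator on a finite-dimensional complex inner product space is triangular in some orthonormal basis.
3. (Hadamard) The determinant of a positive semidefinite Hermitian matrix is at most the product of its diagonal entries.

**2.1.2. DEFINITION.** For $W\subset\Omega$, a *$W$-graph* is a choice of one arrow $x\to y$, $y\ne x$, for every $x\notin W$, such that the arrows form no cycle. We write $G(W)$ for the set of $W$-graphs and $G^i$ for the union of the $G(W)$ with $|W|=i$. Set

$$q(g)=\prod_{(x\to y)\in g}q(x,y),\qquad R(x)=\sum_{g\in G(\{x\})}q(g),\qquad F_i=\sum_{g\in G^i}q(g),$$

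and define $\tilde F_i$ in the same way from $\tilde q$.

A graph in $G^i$ has $N-i$ arrows, $G^0$ is empty and $F_N=1$. For $W\neq\emptyset$, irreducibility provides a $W$-graph with $q(g)>0$: from each $x\notin W$, take the first arrow of a shortest path of positive rates leading to $W$. Thus $R(x)>0$, and $F_i>0$ for $1\le i\le N$.

**2.1.3. LEMMA** (Matrix tree theorem). *Every irreducible generator $L$ on $\Omega$ satisfies*

$$\det(t-L)=\sum_{i=1}^NF_i\,t^i\qquad\text{and}\qquad\frac{\pi(y)}{\pi(x)}=\frac{R(y)}{R(x)}.$$

PROOF. Let $D_W$ be the determinant of the restriction of $-L$ to $\Omega\setminus W$. Row $x$ of this submatrix is $\sum_{y\neq x}q(x,y)(\delta_x-\delta_y)$, where $\delta_y$ is the $y$th coordinate vector for $y\notin W$, and $\delta_y=0$ for $y\in W$. By multilinearity in the rows,

$$D_W=\sum_g q(g)\det(I-P_g).$$

Here $g$ runs over all choices of one arrow $x\to y$, $y\neq x$, for every $x\notin W$, and row $x$ of $P_g$ is the corresponding $\delta_y$. If $g$ has a cycle, the rows of $I-P_g$ along that cycle sum to zero, and the determinant vanishes. Otherwise $P_g$ is nilpotent and the determinant is $1$. Therefore $D_W=\sum_{g\in G(W)}q(g)$, and summing over $|W|=i$ gives the first identity.

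The adjugate $M$ of $-L$ satisfies $LM=ML=0$. By irreducibility its columns are constant and its rows are multiples of $\pi$. Hence $M(x,y)=c\,\pi(y)$ for some constant $c$, and $c\,\pi(x)=M(x,x)=D_{\{x\}}=R(x)$. $\square$

### 2.2. Comparison of the characteristic polynomials.

**2.2.1. PROPOSITION.** *Let $L$ be an irreducible generator on $N$ points. Then*

$$\tilde F_i\le F_i\le2^{N-i}\tilde F_i,\qquad 1\le i\le N.\tag{2.2.2}$$

*Moreover, both for $a=r$ and for $a=s$,*

$$3^{-N}\,\frac{F_{i-1}}{F_i}\ \le\ a_i\ \le\ 3^N\,\frac{F_{i-1}}{F_i},\qquad 2\le i\le N.\tag{2.2.3}$$

PROOF. Let $1\le i\le N$ and $k=N-i$. We claim that

$$\tilde F_i=e_k(s)\ \le\ e_k(r)\ \le\ F_i\ \le\ 2^k\tilde F_i.\tag{2.2.4}$$

The equality is Lemma 2.1.3 applied to $\tilde L$.

For the first inequality, take an orthonormal basis of $L^2(\pi)$ in which $L$ is triangular, so that its diagonal entries are the $\lambda_j$. In this basis $-\tilde L=-(L+L^*)/2$ is a positive semidefinite Hermitian matrix whose diagonal entries are the $r_j$. In particular $r_j\ge0$. Summing Hadamard's inequality over its $k\times k$ principal minors gives $e_k(s)\le e_k(r)$.

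For the second, factor the real polynomial $\det(t-L)$. A real eigenvalue contributes $t+r_j$, and a pair of nonreal conjugate eigenvalues contributes $(t+r_j)^2+(\Im\lambda_j)^2$. As all $r_j\ge0$, deleting the terms $(\Im\lambda_j)^2$ increases no coefficient of the product. What remains is $\prod_j(t+r_j)$, and comparing the coefficients of $t^i$ gives $e_k(r)\le F_i$.

The third inequality follows from (2.1.1), since each term of $F_i$ is a product of $k$ rates. This proves (2.2.4), and with it (2.2.2).

Now let $a=r$ or $a=s$. In both cases (2.2.4) gives $e_k(a)\le F_i\le2^ke_k(a)$. The sum $e_k(a)$ has $\binom Nk$ nonnegative terms, the largest of which is $p_i=a_{i+1}\cdots a_N$, with $p_N=1$. Since $2^k\binom Nk\le3^N$,

$$p_i\le F_i\le3^Np_i,\qquad 1\le i\le N.$$

In particular $p_i>0$, and (2.2.3) follows from $a_i=p_{i-1}/p_i$. $\square$

## 3. Application to the family $\mathscr L$.

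### 3.1. Weights and costs.

**3.1.1. DEFINITION.** We write $L_\beta\in\mathscr L$ if the $L_\beta$, $\beta>0$, are irreducible generators on $\Omega$ with rates of the form (1.1). An infinite weight $V(x\to y)$ stands for a zero rate. Set

$$V(g)=\sum_{(x\to y)\in g}V(x\to y),\qquad V_x=\min_{g\in G(\{x\})}V(g),\qquad V^i=\min_{g\in G^i}V(g).$$

The symmetrized weights are

$$\tilde V(x\to y)=\min\{V(x\to y),\ V(y\to x)+V_y-V_x\},$$

and $\tilde V^i$ is defined from $\tilde V$ as $V^i$ is from $V$.

The numbers $V_x$ and $V^i$ are finite by irreducibility. Write $a\approx b$ if there is a constant $C$ with $C^{-1}b(\beta)\le a(\beta)\le Cb(\beta)$ for all $\beta>0$. For positive functions this implies $a\asymp b$.

If $a\approx e^{-\beta u}$ and $b\approx e^{-\beta v}$, then $ab\approx e^{-\beta(u+v)}$ and $a+b\approx e^{-\beta\min(u,v)}$. Hence $R_\beta(x)\approx e^{-\beta V_x}$. By (2.1.1) and Lemma 2.1.3 it follows that

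$$\tilde q_\beta(x,y)\approx e^{-\beta\tilde V(x\to y)},$$

so $\tilde V$ is indeed the weight function of $\tilde L_\beta$. The same two rules give

$$F_i(\beta)\approx e^{-\beta V^i},\qquad\tilde F_i(\beta)\approx e^{-\beta\tilde V^i},\qquad1\le i\le N.\tag{3.1.2}$$

### 3.2. Asymptotics of the spectrum.

**3.2.1. THEOREM.** *For every $L_\beta\in\mathscr L$,*

$$\tilde V^i=V^i,\qquad i=1,\dots,N,$$

*and*

$$\Re(-\lambda_i(\beta))\ \approx\ -\tilde\lambda_i(\beta)\ \approx\ e^{-\beta(V^{i-1}-V^i)},\qquad i=2,\dots,N.$$

*In particular, (1.2) and (1.3) hold.*

PROOF. Apply Proposition 2.2.1 to each $L_\beta$; its constants do not depend on $\beta$. By (2.2.2) and (3.1.2) we have $e^{-\beta V^i}\approx e^{-\beta\tilde V^i}$, so $V^i=\tilde V^i$. By (2.2.3) and (3.1.2), both $r_i(\beta)$ and $s_i(\beta)$ are $\approx F_{i-1}(\beta)/F_i(\beta)\approx e^{-\beta(V^{i-1}-V^i)}$. $\square$

**3.2.2. REMARK.** Suppose that the prefactors in (1.1) satisfy only $\log\Lambda_{x,y}(\beta)=o(\beta)$. Then (3.1.2) holds with $\asymp$ in place of $\approx$, and the same proof still gives (1.2) and (1.3).
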